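# A short proof of the optimality gap estimate for multi-bang control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason and Kunisch showed that the formal optimality system of a linear elliptic tracking problem with box constraints and an $L^2$–$L^0$ multi-bang penalty has a unique solution. They also showed that the cost of this solution exceeds the infimum by at most $\beta|\mathcal C|$, where $\beta$ is the weight of the $L^0$ term and $\mathcal C$ is a critical set. We give a short, self-contained proof of both statements for all positive weights and any number $d\ge2$ of control states. The estimate follows by testing the subgradient inequality with a single function, a multiple of the control itself. Neither a convex envelope nor the duality gap has to be computed.

## 1. Introduction

We revisit the multi-bang control problem

$$
\begin{cases}
\displaystyle\min_{u,y}\ \frac12\|y-z\|^2+\frac\alpha2\|u\|^2+\beta\int_\Omega\prod_{i=1}^d|u(x)-u_i|_0\,dx,\\[2mm]
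Ay=u,\qquad u_1\le u\le u_d\ \text{ a.e. in }\Omega,
\end{cases}
\tag{1.1}
$$

of Clason and Kunisch [1]. The data are weights $\alpha,\beta>0$, control states $u_1<\dots<u_d$ with $d\ge2$, and a target $z\in L^2(\Omega)$. We write $|0|_0=0$ and $|t|_0=1$ for $t\ne0$. Norm and inner product are those of $L^2(\Omega)$. The linear operator $A:V\to V^*$ is an isomorphism, where $V$ is a Hilbert space and the embeddings $V\hookrightarrow L^2(\Omega)\hookrightarrow V^*$ are continuous and dense. The domain $\Omega\subset\mathbb R^n$ has finite measure, as is tacit in [1]; Remark 2 covers infinite measure.

The reduced cost $J=\mathcal F+\mathcal G$ is the sum of a convex tracking term and a nonconvex penalty. The main result of [1] concerns the formal optimality system

$$
-\bar p=\mathcal F'(\bar u),\qquad \bar u\in\partial\mathcal G^*(\bar p).
\tag{1.2}
$$

It states that (1.2) is uniquely solvable [1, Theorem 2.1] and that $J(\bar u)\le\inf J+\beta|\mathcal C|$ for an explicit critical set $\mathcal C$ [1, Theorem 3.2].

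We briefly recall the known proofs. The approach of [1] builds on Ito and Kunisch [2]. It obtains existence from the composition, sum and surjectivity theorems for maximal monotone operators. It obtains the estimate by evaluating the duality gap separately on four types of pieces of the graph of the pointwise subdifferential.

Clason, Ito and Kunisch [3, Proposition 2.1] shortened the existence proof by minimizing $\mathcal F+\mathcal G^{**}$, applying a sum rule and inverting the subdifferential. In [4, Proposition 2.2] and [5, Proposition 2.2], a variation along segments replaces the sum rule. The abstract estimate [3, Lemma 2.2] bounds suboptimality by the duality gap, which must then still be evaluated. Optimality can also be read off from an explicit convex envelope. This is done for sufficiently large $\beta$ in [4, Sections 2–3], and for the single control state $0$ by Casas and Wachsmuth [6, (4.2) and Corollary 4.3].

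Our main simplification is to omit these evaluations. The inclusion in (1.2) says that

$$
\langle p,\bar u\rangle-\mathcal G^*(p)\le\langle\bar p,\bar u\rangle-\mathcal G^*(\bar p)\qquad\text{for all }p\in L^2(\Omega).
\tag{1.3}
$$

We insert $p=\alpha\bar u$, for which the left-hand side is found by completing a square. This gives a slightly stronger estimate than that of [1], in one calculation for all $\alpha$ and $\beta$. To our knowledge this test has not been used for (1.1). The general idea of bounding a duality gap by a lack of convexity goes back to Aubin and Ekeland [7].

For existence, we use the relaxation argument of [3,4] in a geometric form that is classical in duality theory (cf. [8]). This form needs no biconjugates and no subdifferential calculus. Beyond elementary analysis, our two theorems rely on one fact [9, Corollary 3.23]:

**(M)** *A continuous convex real function on a nonempty, bounded, closed and convex subset of a Hilbert space attains its minimum.*

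Section 2 treats the system (1.2) and also recovers the generalized multi-bang principle under the additional hypotheses of [1]. Section 3 proves the estimate. The stability and numerical analysis in [1] are not considered here.

## 2. The formal optimality system

Set

$$
D=\{u_1,\dots,u_d\},\qquad I=[u_1,u_d],\qquad \delta(s)=\operatorname{dist}(s,D),\qquad r=\sqrt{2\beta/\alpha},
$$

and let $U=\{u\in L^2(\Omega):u(x)\in I\text{ a.e.}\}$. With $g(v)=\frac\alpha2v^2+\beta|\delta(v)|_0$ for $v\in I$, the two parts of the cost are

$$
\mathcal F(u)=\frac12\|A^{-1}u-z\|^2,\qquad
\mathcal G(u)=\begin{cases}\int_\Omega g(u)\,dx&\text{if }u\in U,\\ +\infty&\text{otherwise.}\end{cases}
$$

The operator $A^{-1}$ is bounded and injective on $L^2(\Omega)$, and $\mathcal F'(u)=A^{-*}(A^{-1}u-z)\in V$. The conjugates are

$$
g^*(q)=\sup_{v\in I}\big(qv-g(v)\big),\qquad \mathcal G^*(p)=\sup_{u\in U}\big(\langle p,u\rangle-\mathcal G(u)\big).
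$$

### 2.1. The conjugate and its subdifferential

We first describe the sets $P_0,\dots,P_d$ of [1]. For $1\le i<d$, let $\rho_i=\min\{r,\frac12(u_{i+1}-u_i)\}$ and define the *thresholds*

$$
q_i^+=\alpha(u_i+\rho_i),\qquad q_{i+1}^-=\alpha(u_{i+1}-\rho_i).
$$

With $q_1^-=-\infty$ and $q_d^+=+\infty$, put

$$
P_i=(q_i^-,q_i^+)\quad(1\le i\le d),\qquad
P_0=\bigcup_{i=1}^{d-1}(q_i^+,q_{i+1}^-)=\{\alpha s:s\in I,\ \delta(s)>r\}.
$$

These disjoint open sets cover $\mathbb R$ except for the thresholds, and each threshold lies in the closures of exactly two of them. We associate with them the functions

$$
v_0(q)=q/\alpha,\qquad v_i(q)=u_i\quad(1\le i\le d).
$$

**Lemma 2.1.** *We have $(g^*)'=v_i$ on $P_i$ for $0\le i\le d$, and*

$$
g^*(\alpha s)=\frac\alpha2s^2-\min\Big\{\frac\alpha2\delta(s)^2,\beta\Big\}\qquad\text{for all }s\in I.
\tag{2.1}
$$

*Moreover, $\mathcal G^*(p)=\int_\Omega g^*(p)\,dx$ for all $p\in L^2(\Omega)$.*

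*Proof.* For $q=\alpha s\in\mathbb R$ and $v\in I$,

$$
qv-g(v)=\frac\alpha2s^2-\Big[\frac\alpha2(v-s)^2+\beta|\delta(v)|_0\Big].
$$

The minimum of the bracket over $v\in D$ is $\frac\alpha2\delta(s)^2$. If $s\notin I$, no other $v$ does better, because the point of $I$ nearest to $s$ belongs to $D$. If $\delta(s)\le r$, no other $v$ does better, because the bracket is at least $\beta$ outside $D$. Otherwise $q\in P_0$, and the minimum is $\beta$, attained at $v=s$. This proves (2.1).

It also provides a maximizer $R(q)$: take $q/\alpha$ if $q\in P_0$, and otherwise the control state nearest to $q/\alpha$, choosing the smaller one in a tie. Hence $g^*(q)=\frac1{2\alpha}q^2-\beta$ on $P_0$ and $g^*(q)=qu_i-\frac\alpha2u_i^2$ on $P_i$ for $i\ge1$, which gives the derivatives.

Finally, $R$ is a Borel function with values in $I$. Thus $R\circ p$ belongs to $U$ and maximizes the integrand of $\langle p,u\rangle-\mathcal G(u)$ pointwise. ∎

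The next lemma identifies (1.2) with the pointwise system used in [1].

**Lemma 2.2.** *A pair $\bar u,\bar p\in L^2(\Omega)$ satisfies (1.3) if and only if, for almost every $x\in\Omega$,*

$$
\bar u(x)\in\operatorname{co}\big\{v_i(\bar p(x)):\ 0\le i\le d,\ \bar p(x)\in\overline{P_i}\big\}.
\tag{2.2}
$$

*Proof.* The function $g^*$ is finite and convex, hence continuous, and $\partial g^*(q)$ is the interval between its one-sided derivatives. By Lemma 2.1, (2.2) therefore means $\bar u(x)\in\partial g^*(\bar p(x))$, that is,

$$
q\bar u(x)-g^*(q)\le\bar p(x)\bar u(x)-g^*(\bar p(x))\qquad\text{for all }q\in\mathbb R.
\tag{2.3}
$$

Taking $q=p(x)$ and integrating gives (1.3). Conversely, let $E_q$ be the set on which (2.3) fails for a fixed $q$. Testing (1.3) with $p=q$ on $E_q$ and $p=\bar p$ elsewhere shows that $|E_q|=0$. By continuity, (2.3) holds outside the null set $\bigcup_{q\in\mathbb Q}E_q$. ∎

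### 2.2. Existence and uniqueness

The following proof uses neither of the lemmas.

**Theorem 2.3.** *The system (1.2) has exactly one solution $(\bar u,\bar p)\in L^2(\Omega)\times V$, and $\bar u\in U$.*

*Proof.* Let $K$ be the closed convex hull of the graph $\{(u,\mathcal G(u)):u\in U\}$ in $L^2(\Omega)\times\mathbb R$. It is a nonempty bounded subset of $U\times\mathbb R$. A continuous linear functional has the same supremum on a set as on its closed convex hull, so

$$
\mathcal G^*(p)=\sup_{(u,t)\in K}\big(\langle p,u\rangle-t\big).
\tag{2.4}
$$

By (M), the function $\mathcal F(u)+t$ has a minimizer $(\bar u,\bar t)$ on $K$. Put $\bar p=-\mathcal F'(\bar u)\in V$. Differentiating along the segment from $(\bar u,\bar t)$ to any $(u,t)\in K$ gives

$$
\langle\bar p,u\rangle-t\le\langle\bar p,\bar u\rangle-\bar t.
$$

Thus (2.4) yields $\langle p,\bar u\rangle-\mathcal G^*(p)\le\bar t$ for all $p$, with equality at $p=\bar p$. This is (1.3).

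Let $(\tilde u,\tilde p)$ be another solution. Test (1.3) with $\tilde p$, test its counterpart for $(\tilde u,\tilde p)$ with $\bar p$, and add. The result is

$$
0\le\langle\bar p-\tilde p,\bar u-\tilde u\rangle=-\|A^{-1}(\bar u-\tilde u)\|^2.
$$

Hence $\tilde u=\bar u$, and then $\tilde p=\bar p$. ∎

### 2.3. Structure of the control

From now on, $(\bar u,\bar p)$ is this solution and $\bar y=A^{-1}\bar u$. Let $\mathcal S$ be the set on which $\bar p$ equals a threshold; compare [1, (2.8)]. For completeness we include the generalized multi-bang principle [1, Proposition 2.3]. The level set argument is the one used there, and Section 3 does not depend on it.

**Proposition 2.4.** *Assume that $r\ge\frac12(u_{i+1}-u_i)$ for $1\le i<d$. Let $A$ be a weak realization, on a space $V\supset C_c^\infty(\Omega)$, of the elliptic operator*

$$
Ay=-\sum_{k,l=1}^n\partial_k(a_{kl}\partial_ly)+\sum_{k=1}^n\partial_k(b_ky),\qquad a_{kl}\in W^{1,\infty}(\Omega),\quad b_k\in L^\infty(\Omega),
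$$

*and assume that $A^{-*}(L^2(\Omega))\subset W^{2,1}(\Omega)$. Then $\bar u(x)\in D$ or $\bar y(x)=z(x)$ for almost every $x\in\Omega$.*

*Proof.* Since $P_0=\emptyset$, (2.2) gives $\bar u\in D$ almost everywhere outside $\mathcal S$. The gradient of a $W^{1,1}$ function vanishes almost everywhere on each of its level sets [10, Lemma II.A.4]. Applying this to $\bar p$ and then to each $\partial_k\bar p$ shows that all first and second derivatives of $\bar p$ vanish almost everywhere on $\mathcal S$. Therefore so does

$$
z-\bar y=A^*\bar p=-\sum_{k,l}\big(a_{kl}\,\partial_l\partial_k\bar p+\partial_la_{kl}\,\partial_k\bar p\big)-\sum_kb_k\,\partial_k\bar p.\qquad∎
$$

## 3. The optimality gap

The critical set of [1] is

$$
\mathcal C=\bigcup_{0\le i<j\le d}\Big\{x\in\Omega:\ \bar p(x)\in\overline{P_i}\cap\overline{P_j},\ \ \bar u(x)\notin\{v_i(\bar p(x)),v_j(\bar p(x))\}\Big\}.
$$

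Our argument leads to a set defined by the control alone,

$$
\mathcal N=\{x\in\Omega:\ 0<\delta(\bar u(x))<r\}.
$$

**Theorem 3.1.** *The solution of (1.2) satisfies, for every $u\in L^2(\Omega)$,*

$$
J(\bar u)\le J(u)+\int_{\mathcal N}\Big(\beta-\frac\alpha2\delta(\bar u)^2\Big)\,dx\le J(u)+\beta|\mathcal C|.
\tag{3.1}
$$

*Proof.* We may assume $u\in U$. We use, in turn, the convexity of $\mathcal F$, the definition of $\mathcal G^*$, inequality (1.3) with $p=\alpha\bar u$, and Lemma 2.1:

$$
\begin{aligned}
J(u)-\mathcal F(\bar u)&\ge\langle\bar p,\bar u-u\rangle+\mathcal G(u)\\
&\ge\langle\bar p,\bar u\rangle-\mathcal G^*(\bar p)\\
&\ge\alpha\|\bar u\|^2-\mathcal G^*(\alpha\bar u)\\
&=\int_\Omega\Big(\frac\alpha2\bar u^2+\min\Big\{\frac\alpha2\delta(\bar u)^2,\beta\Big\}\Big)\,dx.
\end{aligned}
$$

The last integrand equals $g(\bar u)$ outside $\mathcal N$, and on $\mathcal N$ it is smaller than $g(\bar u)$ by $\beta-\frac\alpha2\delta(\bar u)^2$. This proves the first inequality.

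For the second, it suffices to show that $\mathcal N\subset\mathcal C$ up to a null set. For almost every $x\notin\mathcal C$ there is an $i$ with $\bar p(x)\in\overline{P_i}$ and $\bar u(x)=v_i(\bar p(x))$. This follows from the definition of $\mathcal C$ if $\bar p(x)$ is a threshold, and from (2.2) otherwise. If $i\ge1$, then $\delta(\bar u(x))=0$. If $i=0$, then $\alpha\bar u(x)\in\overline{P_0}$ and so $\delta(\bar u(x))\ge r$. In either case $x\notin\mathcal N$. ∎

The first two steps of the chain are the weak duality argument of [1, Theorem 3.2] and [3, Lemma 2.2]. The last two replace the evaluation of the duality gap in [1, Lemma 3.1].

**Corollary 3.2.** *The control $\bar u$ solves (1.1) if $|\mathcal C|=0$, if $|\mathcal S|=0$, or if $\bar u\in D$ almost everywhere.*

*Proof.* Since $\mathcal N\subset\mathcal C\subset\mathcal S$ up to a null set, each condition implies $|\mathcal N|=0$. ∎

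**Remark 1.** The factor $\beta$ in the bound $\beta|\mathcal C|$ cannot be lowered in general. Let $V\hookrightarrow L^2(\Omega)$ be compact, $D=\{-1,1\}$, $2\beta\ge\alpha$, and $z=A^{-1}c$ for a constant $c\in(-1,1)$. By Lemma 2.2, $(\bar u,\bar p)=(c,0)$ and $\mathcal C=\Omega$. Choose $D$-valued controls $w_k\rightharpoonup c$ that oscillate on increasingly fine stripes. Then $J(w_k)\to\frac\alpha2|\Omega|$ by compactness, so

$$
J(\bar u)-\inf J\ge\Big(\beta-\frac\alpha2(1-c^2)\Big)|\mathcal C|.
$$

The coefficient tends to $\beta$ as $c\to1$.

**Remark 2.** If $|\Omega|=\infty$, then $\mathcal G\equiv+\infty$ unless $0\in D$. For $0\in D$, Theorems 2.3 and 3.1 remain valid after three small changes to the proofs.

1. In Lemma 2.1, the bounds $|R(q)|\le2|q|/\alpha$ and $0\le g^*(q)\le q^2/(2\alpha)$ give the required integrability.
2. In Lemma 2.2, intersect $E_q$ with balls before testing.
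3. In Theorem 2.3, form $K$ from the controls with $\mathcal G(u)<\infty$. Since $t\ge\frac\alpha2\|u\|^2$ on $K$, (M) applies to a nonempty sublevel set of $\mathcal F(u)+t$ in $K$.

## 4. Conclusion

The formal optimality system is the first-order condition for minimizing a convex quadratic over the closed convex hull of the graph of the penalty. Testing its subgradient inequality with $\alpha\bar u$ gives the estimate of Clason and Kunisch. The resulting bound (3.1) can be evaluated from the control alone. Only points where its distance to the control states lies strictly between $0$ and $\sqrt{2\beta/\alpha}$ contribute.

## References

Statement numbers in [3–6] refer to the arXiv versions.

[1] C. Clason, K. Kunisch, Multi-bang control of elliptic systems, Ann. Inst. H. Poincaré Anal. Non Linéaire 31 (2014) 1109–1130.

[2] K. Ito, K. Kunisch, Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost, SIAM J. Control Optim. 52 (2014) 1251–1275.

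[3] C. Clason, K. Ito, K. Kunisch, A convex analysis approach to optimal controls with switching structure for partial differential equations, ESAIM Control Optim. Calc. Var. 22 (2016) 581–609; arXiv:1702.07540.

[4] C. Clason, K. Kunisch, A convex analysis approach to multi-material topology optimization, ESAIM Math. Model. Numer. Anal. 50 (2016) 1917–1936; arXiv:1702.07525.

[5] C. Clason, C. Tameling, B. Wirth, Convex relaxation of discrete vector-valued optimization problems, SIAM Rev. 63 (2021) 783–821; arXiv:2108.10077.

[6] E. Casas, D. Wachsmuth, Analysis of optimal control problems with an $L^0$ term in the cost functional, arXiv:2002.04921, 2020.

[7] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

[8] C. Lemaréchal, A. Renaud, A geometric study of duality gaps, with applications, Math. Program. 90 (2001) 399–427.

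[9] H. Brezis, Functional Analysis, Sobolev Spaces and Partial Differential Equations, Springer, New York, 2011.

[10] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Classics Appl. Math., vol. 31, SIAM, Philadelphia, 2000.
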